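# Universal Action Dependency Graphs of In-Degree log log Δ for Coordinated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive policies can express every joint behavior in multi-agent reinforcement learning (MARL), but each agent must read the actions of all its predecessors. Existing exact sparse replacements have in-degree at least the treewidth of the coordination graph, which can be linear in the number of agents. We show that an arbitrarily small tolerance $\varepsilon$ removes this barrier. For action sets of fixed size, every coordination graph of maximum degree $\Delta$ has a single action dependency graph (ADG), of in-degree $O(\varepsilon^{-1}(\log\log\Delta+\log\varepsilon^{-1}))$, on which every joint policy can be reproduced within $\varepsilon$ on every edge. The bound is independent of the number of agents, and no shared randomness or messages are used. This ADG therefore contains nearly globally optimal policies for robust, constrained and multi-objective problems. We also prove that in-degree $\varepsilon^{-c}\log\log\Delta$ can be necessary, even if the ADG is tailored to the policy. Finally, we prove that action-dependent policy iteration terminates on every ADG, which answers a question of Ding, Tang and Jing.

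## 1 Introduction

Letting agents condition on one another's actions serves two purposes in cooperative MARL. It helps local policy improvement escape poor equilibria [1, 3], and it lets the team execute correlated behavior that independent policies cannot express [2, 4]. Correlation becomes indispensable when the team must meet constraints, balance several rewards, or guard against an uncertain model or an opponent [6].

Auto-regressive policies provide both benefits, at the cost of tables exponential in the number $n$ of agents. Ding, Tang and Jing [1] replace them by policies on an action dependency graph (ADG) derived from a coordination graph (CG). The in-degree of their ADG is at least the treewidth of the CG. It is thus of order at least $\sqrt n$ on a square road network and of order $n$ on a three-regular expander. If the CG is unknown, one is back to the auto-regressive form.

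How many actions must an agent read for the team to be as capable as an auto-regressive one? We find that, at any fixed small tolerance, the worst-case answer over CGs of maximum degree $\Delta$ is $\Theta(\log\log\Delta)$. Neither treewidth nor team size enters.

We make three contributions.

(i). From the CG alone, we construct an ADG of in-degree $O_\varepsilon(\log\log\Delta)$ that imitates every joint policy (Theorem 4.2). The imitation approximately preserves the value in all games structured by that CG at once (Corollary 4.3). It can be computed from $O(\varepsilon^{-2}\log n)$ sampled joint actions per state. Unknown, state-dependent and hypergraph CGs need in-degree only $O_\varepsilon(\log\log n)$.

(ii). We prove a matching $\log\log\Delta$ lower bound, and show that a factor polynomial in $1/\varepsilon$ is unavoidable (Theorem 4.5). This holds for every agent order and every policy-dependent choice of ADG.

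(iii). We prove that the policy iteration of [1] converges without any condition on the ADG (Theorem 5.1), a problem left open there.

## 2 Related Work

**Action-dependent policy.** Fu et al. [2] advocate auto-regressive policies because they represent multi-modal behavior. Chen and Zhang [4] study policy gradient for Bayesian network policies. Ding et al. [1] give a graph condition under which locally optimal policies are globally optimal. Liu, Jing and Wang [9] study linear quadratic problems whose optimal controller is representable under given dependencies. Gupta et al. [8] prove that a different architecture is strictly more expressive than independent policies. Our benchmark is the class of all joint policies.

**Coordination graph.** CGs go back to Guestrin et al. [5] and have recently been applied to constrained MARL [10]. The junction tree construction [7] reproduces all edge marginals exactly, with in-degree equal to the treewidth. Hutchcroft, Rospuskova and Tamuz [12] show, in a model of local communication, that efficient coordination requires an amenable network. Our ADGs use long-range edges and apply to expanders too.

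**Sparse approximation of distributions.** Correlation rounding [11] conditions on a few variables to make an *average* pair nearly independent. It controls neither the worst pair nor the edges of a general sparse graph. Bresler and Karzand [14] use the worst-marginal error, as we do, for learning tree models.

**Techniques.** Our construction borrows sparsification of mixed strategies by sampling [13], random shifts of boundaries [19], hiding a bit in the parity of a block [15], and concentrators [16]. Using a few Bayesian network nodes as a pointer into a mixture appears in [18]. The lower bound uses Riesz products and a moment argument in the spirit of Friedgut, Kalai and Naor [17]. The new steps are a multi-level sampling scheme that removes the dependence on $n$, its execution by the agents themselves on a fixed graph, and a rigidity lemma that applies to every single agent.

## 3 Preliminary

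A cooperative Markov game is a tuple $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$ with agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, transition kernel $P$, reward $r$ and discount $\gamma\in[0,1)$. Each agent has $q\ge2$ actions, so we write $\mathcal A=\mathbb Z_q^n$. All agents observe the state.

A joint policy $\pi$ assigns to each state an arbitrary distribution on $\mathcal A$. Its value functions are $V^\pi$ and $Q^\pi$. Its Bellman operator $T_\pi$ is a monotone $\gamma$-contraction with fixed point $V^\pi$.

### 3.1 Coordination Graph

Fix an undirected graph $G_c$ on $\mathcal N$ and an integer $m\ge2$. A *scope* is a nonempty clique of $G_c$ with at most $m$ vertices.

**Definition 3.1 (Coordination Graph).** $G_c$ is a CG of $Q:\mathcal S\times\mathcal A\to\mathbb R$ if $Q(s,a)=\sum_S Q_S(s,a_S)$, with the sum taken over scopes. We write $\|Q\|_c$ for the infimum over such decompositions of
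$$\max_s\sum_S\big(\max Q_S(s,\cdot)-\min Q_S(s,\cdot)\big).$$

The usual CG is the case $m=2$. Larger $m$ covers hypergraph CGs.

### 3.2 Action Dependency Graph

An ADG is a directed acyclic graph $G_d$ on $\mathcal N$. Let $N_d(i)$ be the set of parents of $i$. A policy is *associated with* $G_d$ if
$$\pi(a|s)=\prod_{i=1}^n\pi_i(a_i|s,a_{N_d(i)}).$$
Agents thus randomize privately and see only the state and their parents' actual actions. The *in-degree* of $G_d$ is $\max_i|N_d(i)|$. Its *depth*, the number of vertices on a longest directed path, is the number of rounds needed to act.

**Definition 3.2 (Universal ADG).** A policy $\hat\pi$ *$\varepsilon$-imitates* $\pi$ if, for every state and every scope $S$, the laws of $a_S$ under the two policies are within total variation distance $\varepsilon$. An ADG is *$\varepsilon$-universal* for $G_c$ if every joint policy is $\varepsilon$-imitated by a policy associated with it.

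## 4 ADG with Universality Guarantee

### 4.1 Two Coordination Problems

A single unconstrained game has a deterministic optimal policy, but a robust problem need not. Let actions be binary. An adversary who knows the policy picks an edge and a symbol, and the team earns 1 if both endpoints play that symbol. A common fair coin guarantees $1/2$. Independent policies guarantee at most $1/4$, because $\min\{p_ip_j,(1-p_i)(1-p_j)\}\le1/4$.

This particular correlation is cheap, since everyone can copy one agent. Others are expensive to reproduce exactly.

**Proposition 4.1.** On the $M\times M$ grid with $q=4$, there is a policy whose exact imitation requires in-degree at least $M/2-1$.

*Proof.* Draw $z$ uniformly from $\{1,\dots,M\}$ and let agent $(i,j)$ play $(\mathbf 1[z=i],\mathbf 1[z=j])$. Under any exact imitation, first bits agree along rows, second bits agree along columns, and the diagonal identifies the two. Off-diagonal agents forbid two indices from being active together, and each index is active with probability $1/M$. So the imitation has the same joint law.

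Say that $(i,j)$ covers $i$ and $j$. In a topological order, let $v$ be the first agent by which all indices have been covered. When $z$ is an index first covered by $v$, its parents all play $(0,0)$ and $v$ does not. Suppose some $z'$ is covered neither by $v$ nor by a parent. Then the event $z=z'$ is determined by an earlier agent. On that event the parents again play $(0,0)$, yet $v$ must play $(0,0)$ surely. This is a contradiction, so $2|N_d(v)|+2\ge M$. ∎

### 4.2 Universality Guarantee

With positive tolerance, the dependence on the size of the network disappears.

**Theorem 4.2 (Universality, proof in Appendix B).** Let $G_c$ have maximum degree at most $\Delta$, where $\Delta\ge3$, and let $0<\varepsilon<1$. There is an $\varepsilon$-universal ADG for $G_c$ whose in-degree is at most
$$k=O\!\left(\frac m\varepsilon\Big(\log\log\Delta+m\log q+\log\frac1\varepsilon\Big)\right)$$
and whose depth is $O(k+\frac m\varepsilon\log\log n)$. The implied constants are absolute.

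**Corollary 4.3 (Optimality).** Let $\hat\pi$ $\varepsilon$-imitate $\pi$. In every Markov game on $(\mathcal S,\mathcal A)$, and for every $Q$ of which $G_c$ is a CG,
$$\|V^{\hat\pi}-V^\pi\|_\infty\le\frac{\varepsilon\|Q\|_c+2\|Q^\pi-Q\|_\infty}{1-\gamma}.$$
In particular, consider any family of games $\theta$ with discount $\gamma$ and $\|Q^\pi_\theta\|_c\le\Lambda$ for all $\theta,\pi$. Let the objective be any function of $(V_\theta^\pi(s))_{\theta,s}$ that is 1-Lipschitz in the supremum norm. Its supremum over policies on the ADG of Theorem 4.2 is within $\varepsilon\Lambda/(1-\gamma)$ of its supremum over all joint policies.

*Proof.* We have $T_{\hat\pi}V^\pi(s)-V^\pi(s)=\sum_a(\hat\pi(a|s)-\pi(a|s))Q^\pi(s,a)$. Each $Q_S$ contributes at most $\varepsilon$ times the length of its range, and $Q^\pi-Q$ contributes at most twice its norm. By contraction, $\|V^{\hat\pi}-V^\pi\|_\infty\le\|T_{\hat\pi}V^\pi-V^\pi\|_\infty/(1-\gamma)$. ∎

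The worst-case value over the family is one such objective. Any number of value constraints are also preserved, up to the same error. As an example, suppose $r$ and $P$ are convex combinations of $[0,1]$-valued rewards and of transition kernels that each depend on the actions of one scope. Games of this kind are considered in [1], and for them $\Lambda=1/(1-\gamma)$ is valid.

**Remark 4.4.** Fix $\varepsilon,q,m$. On bounded-degree CGs each agent stores a constant number of probabilities per state. Taking $G_c$ complete gives one ADG, of in-degree and depth $O(\log\log n)$, that serves all CGs simultaneously. As far as attainable value is concerned, this handles the unknown, dynamic and hypergraph CGs raised in [1].

### 4.3 Necessity of the In-Degree

**Theorem 4.5 (Lower bound, proof in Appendix C).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $q=m=2$, and let $G_c$ be the complete graph on $n\ge n_0(\varepsilon)$ agents. There is a distribution $\mu$ on $\{0,1\}^n$ that no policy associated with an ADG of in-degree at most $\varepsilon^{-c}\ln\ln n$ can $\varepsilon$-imitate.

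The largest in-degree needed by a CG of maximum degree $\Delta$ is therefore
$$\varepsilon^{-\Theta(1)}\log\log\Delta$$
for $q=m=2$, small $\varepsilon$ and $\Delta\ge\Delta_0(\varepsilon)$.

The bound also applies to values. Let an adversary choose among the rewards $\mathbf 1[a_S\in Y]-\mu(a_S\in Y)$, over scopes $S$ and events $Y$. Then $\mu$ guarantees $0$, while every policy of the stated in-degree has worst-case value below $-\varepsilon$.

### 4.4 Finding Universal ADGs

The construction rests on three ideas.

*Short seeds.* A random row of a table of $O_\varepsilon(\log n)$ sampled joint actions imitates the policy. A table of $O_\varepsilon(\log\Delta)$ rows is already accurate near most agents. We use longer tables only near the exceptions and pass between tables at randomly shifted boundaries. The fraction of agents needing $t$ extra seed bits decays doubly exponentially in $t$.

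*Computing through actions.* A block of $R$ agents can publish any symbol as the sum of its actions modulo $q$, by altering one random member. Each member errs with probability at most $1/R$. Blocks can therefore serve as the gates of a circuit.

*Fixed wiring.* The circuit performs the long lookups for the exceptional agents. Which agents are exceptional depends on the policy and the state. Concentrators route the answers to them over one fixed graph.

## 5 Action-Dependent Policy Iteration

Our ADGs generally violate the graph condition of [1], and convergence of policy iteration without that condition was left open there. We recall the algorithm, which uses deterministic policies in a single game.

Each iteration computes $Q=Q^\pi$ and then visits the agents in topological order. For each state $s$ and each $y\in\mathbb Z_q^{N_d(i)}$, agent $i$ resets $\pi_i(s,y)$ to an action $a_i$ maximizing $Q(s,a)$. Here the parents are clamped to $y$ and all remaining agents follow their current policies. The old action is kept whenever it is a maximizer. A policy that no update changes is *$G_d$-locally optimal*.

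**Theorem 5.1 (Convergence, proof in Appendix D).** For every finite Markov game, every ADG and every initial deterministic policy, the algorithm reaches a $G_d$-locally optimal policy after finitely many iterations.

## 6 Policy Distillation

Any centralized or auto-regressive policy can be converted for sparse execution using only samples.

**Algorithm 1** (at a state $s$, given the ADG of Theorem 4.2).

1. Draw $O(\varepsilon^{-2}(q^m+m\log n+\log\delta^{-1}))$ joint actions from $\pi(\cdot|s)$, and let $\mu$ be their empirical law.
2. Draw the tables of Lemma B.1 from $\mu$. Redraw the common tables, and separately each private table, until the requirements in its proof hold.
3. Compute the matchings of Lemma B.2 and program the gates as in Appendix B.

By Hoeffding's inequality and Theorem 4.2, the output $2\varepsilon$-imitates $\pi$ at $s$ with probability at least $1-\delta$. Each draw in Step 2 succeeds with probability at least $1/2$. For fixed $q,m$, the expected running time is thus polynomial in $n$, $1/\varepsilon$ and $\log\delta^{-1}$.

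## 7 Conclusion

At fixed accuracy, in-degree of order $\log\log\Delta$ is sufficient to match auto-regressive policies, and in the worst case it is necessary. This guarantee concerns what sparse policies can attain and how to convert a given policy. It does not say that local improvement finds the optimum, a task that already contains Max-Cut. The construction has large constants, needs exactly observed actions, and makes a small group of agents visible to everyone. The optimal exponent of $1/\varepsilon$ remains open.

## A Notations in Appendix

- $\operatorname{dist}$: distance in $G_c$, with $\operatorname{dist}(i,S)=\min_{j\in S}\operatorname{dist}(i,j)$.
- $\operatorname{avg}_j$: the average over $j\in\mathcal N$.
- For $u,v\in\mathbb R^N$: $u\cdot v$ is the dot product, $|u|^2=u\cdot u$, and $\langle u,v\rangle=u\cdot v/N$.
- $H$: binary entropy in nats. For $u\le1/2$, a Hamming ball of radius $ut$ in $\{0,1\}^t$ has at most $e^{tH(u)}$ points.

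## B Proof of Universality

The graph will not depend on the policy. It therefore suffices to imitate one arbitrary distribution $\mu=\pi(\cdot|s)$.

Let $R$ be the power of two with $4m/\varepsilon\le R<8m/\varepsilon$. Put
$$D=q(\Delta+1),\qquad B=D^R,\qquad \eta_t=B^{-2^{t+1}}.$$
Let $b$ be the least integer with $2^b\ge R^2(q^m+6\ln B)$, and let $b'=b+\log_2R$. Then
$$b'=O(\log\log\Delta+m\log q+\log\varepsilon^{-1}).\tag{1}$$
Let $L$ be the largest $t\ge1$ with $n\eta_t^2\ge1$, or $L=0$ if there is none. Thus $n\eta_{L+1}^2<1$ and $L=O(\log\log n)$.

The *seed* $\omega=(Z,U)$ is uniform on $\{0,1\}^b\times\{0,\dots,R-1\}$ and has $b'$ bits. The *coins* $W_1,\dots,W_L$ are further independent fair bits.

**Lemma B.1.** Let $C$ be a set of agents at pairwise distance at least $2R$. There are levels $\lambda(i)\in\{0,\dots,L\}$ and functions $F_i(\omega,W_1,\dots,W_{\lambda(i)})\in\mathbb Z_q$ such that:

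(a) $\lambda(i)=0$ for $i\in C$;

(b) for each $t\ge1$, at most $n\eta_t^2$ agents have $\lambda(i)\ge t$;

(c) for each scope $S$, the law of $(F_i)_{i\in S}$ is within total variation $3/R$ of $\mu_S$.

*Proof.* A *table of level $t$* is a list of $2^{b+t}$ joint actions. It is *accurate* on $S$ if its empirical marginal on $S$ is within $1/R$ of $\mu_S$. For rows drawn independently from $\mu$, Hoeffding's inequality and a union bound over events give
$$\Pr[\text{inaccurate on }S]\le2^{q^m}\exp(-2^{b+t+1}/R^2)\le B^{-6\cdot2^{t+1}}.\tag{2}$$
At most $D^{\ell+m}$ scopes lie within distance $\ell$ of a given agent.

**Common tables.** Draw one table of each level $0,\dots,L$. Let $h(S)$ be one plus the highest level inaccurate on $S$, or $0$ if there is none. Define
$$\phi(i)=\max_S\big(Rh(S)-\operatorname{dist}(i,S)\big),\qquad\lambda(i)=\lceil\phi(i)/R\rceil.$$
The function $\phi$ is integer-valued and differs by at most 1 between neighbors. Also $\phi(i)\ge Rh(S)\ge0$ whenever $i\in S$.

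If $\lambda(i)\ge t\ge1$, then a table of some level $j\ge t-1$ is inaccurate on a scope within distance $R(j+1)$ of $i$. There are at most $B^{j+2}\le B^{2^{j+1}}$ such scopes. By (2),
$$\Pr[\lambda(i)\ge t]\le\sum_{j\ge t-1}B^{-5\cdot2^{j+1}}\le2B^{-2^t}\eta_t^2.$$
By Markov's inequality, (b) fails with probability at most $\sum_{t\ge1}2B^{-2^t}<1/2$. Fix tables for which (b) holds. Taking $t=L+1$ shows that all $\lambda(i)\le L$.

**Private tables.** For each $j\in C$, fix a level-0 table accurate on all scopes within distance $R$ of $j$. There are at most $B^2$ such scopes, so by (2) a random table fails with probability at most $B^{-10}$.

**The functions.** If $\operatorname{dist}(i,j)\le U$ for some $j\in C$, necessarily unique, let $F_i$ be coordinate $i$ of row $Z$ of the private table of $j$. Otherwise put
$$\ell_i=\lfloor(\phi(i)+U)/R\rfloor\le\lambda(i),$$
and let $F_i$ be coordinate $i$ of row $(Z,W_1,\dots,W_{\ell_i})$ of the common table of level $\ell_i$. Members of $C$ always use their private tables, so we may reset their levels to $0$. This gives (a) and preserves (b).

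For (c), fix a scope $S$. Since $S$ is a clique, $\phi$ takes at most two consecutive values on it. Hence the $\ell_i$, $i\in S$, coincide for all but at most one value of $U$. Also, $S$ is within distance $R-1$ of at most one $j\in C$. The test $\operatorname{dist}(i,j)\le U$ splits $S$ for at most one value of $U$.

For each remaining value of $U$, all of $S$ reads the same uniformly random row of the same table. That table is accurate on $S$, by construction if it is private, and because $\ell_i\ge h(S)$ if it is common. The total error is at most $2/R+1/R$. ∎

Let layer $0$ be the set of agents. For $1\le t\le L$, let layer $t$ consist of $n_t=\lceil n\eta_t\rceil$ abstract nodes called *servers*.

**Lemma B.2.** For $1\le t\le L$, each node of layer $t-1$ can be linked to at most four servers of layer $t$ so that any set of at most $n\eta_t^2$ nodes of layer $t-1$ can be matched along links to distinct servers.

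*Proof.* Choose the links independently and uniformly. For $1\le u\le n\eta_t^2$, the probability that some $u$ nodes have all their links within some $u$ servers is at most
$$\binom nu\binom{n_t}u\Big(\frac u{n_t}\Big)^{4u}\le\Big(\frac{e^2nu^2}{n_t^3}\Big)^u\le(e^2\eta_t)^u.$$
These bounds sum to less than 1. Hall's theorem completes the proof. ∎

**Proof of Theorem 4.2.** If $n\le Rb'$, use the auto-regressive ADG. Assume from now on that $n>Rb'$.

**Step 1: a circuit with fixed wiring.** A *gate* outputs an element of $\mathbb Z_q$ and may read $\omega$ and at most five earlier gates. There are $L$ coin gates, which output $W_1,\dots,W_L$. A server of layer $t$ consists of $2^{t+1}$ gates:

- $2^t$ leaves, indexed by $w\in\{0,1\}^t$, which read only $\omega$;
- a binary tree of $2^t-1$ selectors, each reading two children and one coin, whose root returns the value of leaf $(W_1,\dots,W_t)$;
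- an output gate, which reads that root and the output gates of the linked servers in layer $t+1$, if $t<L$.

This wiring does not depend on $\mu$. Given levels and functions as in Lemma B.1, we program it as follows. Match the agents with $\lambda(i)\ge1$ into layer 1. Match the servers assigned to agents with $\lambda(i)\ge2$ into layer 2, and continue in this way. Lemmas B.1(b) and B.2 permit each step.

Every agent $i$ of positive level now owns a path of servers ending in layer $\lambda(i)$, and the paths are disjoint. In its last server, leaf $w$ outputs $F_i(\omega,w)$ and the output gate copies the root. Each other output gate on the path copies the next one. Unused gates output $0$. Thus $F_i$ appears at the output gate of a layer-1 server linked to $i$.

**Step 2: assigning agents to gates.** We reserve disjoint *blocks* of $R$ agents, one for each seed bit and one for each gate. The $b'$ seed blocks form the *hub*.

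If $L=0$, there are no gates. Choose the hub arbitrarily and take $C=\emptyset$.

If $L\ge1$, let $C$ be a maximal set of agents at pairwise distance at least $2R$. Then $|C|\ge n/B^2$. Since $n_t\le2n\eta_t$, the number of gates is at most
$$L+\sum_{t=1}^L2^{t+1}n_t\le\sum_{t\ge1}2^{t+3}n\eta_t\le32n\eta_1.$$
Moreover $b'\le R2^b\le2B^2\le n\eta_1$, because $\eta_1=B^{-4}$ and $n\ge B^8$. The blocks need at most $33RnB^{-4}\le n/B^2$ agents, so we choose them inside $C$.

Apply Lemma B.1 with this $C$. In both cases every block member has level $0$, so its $F_i$ depends only on $\omega$.

**Step 3: the ADG.** Order the hub first, then the gate blocks in circuit order, and then the remaining agents.

- A hub member reads the earlier hub members.
- A member of a gate block reads the hub, the blocks of the gate's inputs, and the earlier members of its own block.
- Any other agent reads the hub and the output blocks of its linked servers.

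The in-degree is at most $R(b'+6)$, and the depth is at most $R(b'+2L+1)+1$. By (1), these are the claimed bounds.

**Step 4: the policy.** To *publish* $x\in\mathbb Z_q$, a block starts from the actions $F_i(\omega)$ and picks one member uniformly. It adjusts that member's action so that the block sums to $x$ modulo $q$.

Give the hub the joint law obtained by drawing $\omega$ and publishing its bits. The hub is fully connected, so the chain rule realizes this law with private randomness. Every later agent recovers $\omega$ from the hub's block sums.

Similarly, a gate block recovers its inputs from block sums and publishes the gate's value, which for a coin gate is a fresh fair bit. This specifies a conditional law for the block given the hub and its input blocks. The chain rule again realizes it. Every remaining agent plays $F_i$, which it computes from $\omega$ or reads from its server.

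The resulting policy is associated with the ADG. Its joint action is coupled to $(F_i)_i$ with $\Pr[a_i\ne F_i]\le1/R$ for every $i$. By Lemma B.1(c), its error on any scope is at most $(m+3)/R\le\varepsilon$. ∎

## C Proof of the Lower Bound

We take $\mu$ uniform on $N=\Theta_\varepsilon(\log n)$ random joint actions, called *scenarios*. Its pairwise marginals will force every agent to follow a common, nearly uniform scenario. The first few agents of a sparse ADG have too few table entries to do so.

Fix $p>0$ below a sufficiently small absolute constant, and put
$$\rho=p^{14},\qquad\kappa=9\rho/p,\qquad N=\lceil\kappa^{-1}\ln n\rceil,\qquad k=\lfloor p^{-1/2}\ln N\rfloor,\qquad t=\lceil p^{-2}\ln N\rceil.$$
Asymptotic notation refers to $n\to\infty$. Let $y_{jz}$, for $j\le n$ and $z\le N$, be independent Bernoulli$(p)$ variables. Given $y$, let $\mu$ be the law of $(y_{jz})_j$ for uniform $z$.

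Normalize $\xi_{jz}=(y_{jz}-p)/\sqrt{p(1-p)}$. This variable takes the values $\alpha=\sqrt{(1-p)/p}\le p^{-1/2}$ and $-1/\alpha$. Both satisfy $x^2=1+\tau x$, where $\tau=\alpha-1/\alpha\ge1$. Its first three moments are $0,1,\tau$.

Let $\Omega=\{\alpha,-1/\alpha\}^N$, and let $\mathsf m$ be the product law of a row $\xi_j$. Define the Riesz product
$$K_w(\xi)=\prod_{z=1}^N(1+\rho w_z\xi_z).$$
For $\xi\sim\mathsf m$ we have $\mathbb EK_w(\xi)=1$ and $\mathbb E[K_w(\xi)\xi]=\rho w$.

Call a configuration of an agent's parents *heavy* if it contains more than $2pk$ ones. A *coarse policy* is a policy of $t$ binary agents, on an ADG of in-degree at most $k$, that uses fair coins at heavy configurations and probabilities that are multiples of $1/(t+1)$ elsewhere. For $u\in\{0,1\}^t$, let $\mathcal B(u)$ be the Hamming ball of radius $p^2t$ around $u$.

**Lemma C.1.** With probability $1-o(1)$, all of the following hold.

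(a) For every $w\in\Omega\cup\{0\}$ and every monomial $f$ of degree at most 4, $\operatorname{avg}_jK_w(\xi_j)f(\xi_j)$ is within $n^{-1/10}$ of its expectation.

(b) For all $v,w\in\Omega$, $\operatorname{avg}_jK_w(\xi_j)K_v(\xi_j-\rho w)\le3/2$.

(c) For all $i\ne j$, $\frac1N\sum_z(y_{iz}-p)(y_{jz}-p)\le2\sqrt\kappa$.

(d) For every tuple $I$ of $t$ distinct agents and every coarse policy $\sigma$, fewer than $N/2$ scenarios $z$ satisfy
$$\sigma(\mathcal B(y_{Iz}))\ge e^{-p^2t}/(12N).\tag{3}$$

*Proof.* Both $K_w(\xi)$ and $K_w(\xi)K_v(\xi-\rho w)$ lie between $0$ and $e^{3\rho N/p}\le2n^{1/3}$. The latter has mean 1, since in each coordinate
$$\mathbb E\big[(1+\rho w_z\xi_z)(1+\rho v_z(\xi_z-\rho w_z))\big]=1.$$
By Hoeffding's inequality, each condition in (a) and (b) fails with probability $\exp(-\Omega_p(n^{2/15}))$. There are only $n^{O_p(1)}$ conditions. Likewise, each condition in (c) fails with probability at most $e^{-8\kappa N}\le n^{-8}$.

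For (d), an agent has at most $e^{kH(2p)}\le\sqrt N$ configurations that are not heavy. So there are at most $2^{t^2}(t+2)^{t\sqrt N}=e^{o(N)}$ coarse policies.

Fix $I$ and $\sigma$. Every value of $y_{Iz}$ has probability at most $(1-p)^t$, so $\mathbb E\,\sigma(\mathcal B(y_{Iz}))\le e^{tH(p^2)-pt}$. Since $12N\le e^{2p^2t}$, Markov's inequality bounds the probability of (3) by
$$\exp\big(-t(p-H(p^2)-3p^2)\big)\le e^{-pt/2}.$$
These events are independent across $z$, and there are at most $n^t\le e^{\kappa Nt}$ tuples. Hence (d) fails with probability at most $e^{\kappa Nt+o(N)}\,2^Ne^{-ptN/4}=o(1)$. ∎

Fix $y$ satisfying Lemma C.1.

**Lemma C.2 (Rigidity).** There is an absolute constant $C_0\ge2$ with the following property. Let $0<\varepsilon<1$, let $n$ be large in terms of $p$ and $\varepsilon$, and put $\delta=p^{-C_0}\varepsilon^{1/C_0}$. If the law of $a\in\{0,1\}^n$ $\varepsilon$-imitates $\mu$, then there is a scenario $Z=Z(a)$ whose law is within total variation $\delta$ of uniform and which satisfies
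$$\Pr[a_i\ne y_{iZ}]\le\delta\quad\text{for every }i.$$

*Proof.* Write $X\approx Y$ if $|X-Y|\le p^{-C}\varepsilon^{1/C}$ for an absolute constant $C$, which may grow from line to line. Errors of this form are preserved by boundedly many sums, square roots and multiplications by $p^{-O(1)}$. All $o(1)$ terms below are uniform, so they are absorbed for large $n$.

Put $x_j=(a_j-p)/\sqrt{p(1-p)}$ and $\bar x=\operatorname{avg}_jx_j$. Imitation gives $\mathbb E[x_ix_j]\approx\langle\xi_i,\xi_j\rangle$ for all $i,j$, including $i=j$. For $w\in\Omega\cup\{0\}$ define
$$F(w)=\rho^{-1}\operatorname{avg}_jK_w(\xi_j)x_j.$$
By Lemma C.1(a), the coefficients of the $x_j$ have $\ell_1$ norm at most $2/\rho$, and coordinatewise
$$\rho^{-1}\operatorname{avg}_jK_w(\xi_j)\xi_j=w+o(1).\tag{4}$$
By bilinearity,
$$\mathbb E[F(w)F(w')]\approx\langle w,w'\rangle,\qquad\mathbb E[x_iF(w)]\approx\langle\xi_i,w\rangle.\tag{5}$$
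Taking $w=w'=0$ gives $\mathbb E|\bar x|\approx0$.

**Step 1: $F$ is nearly linear.** The function $F$ is a multilinear polynomial in $w$, and multilinear monomials are orthonormal under $\mathsf m$. Its linear part is $g\cdot w$, where $g=\operatorname{avg}_jx_j\xi_j$. Let $\Gamma_d$ be the expected sum of its squared coefficients of degree $d$.

Independently of $a$, draw $v\sim\mathsf m$. Obtain $v'$ by keeping each coordinate with probability $\theta$ and resampling it otherwise. Averaging (5) gives $\sum_d\theta^d\Gamma_d\approx\theta$. The cases $\theta=0,\frac12,1$ yield
$$\Gamma_0\approx0,\qquad\sum_{d\ge2}\big(\tfrac12-2^{-d}\big)\Gamma_d\approx0.$$
Consequently,
$$\mathbb E|g|^2\approx1,\qquad\mathbb E(F(v)-g\cdot v)^2\approx0.\tag{6}$$

**Step 2: the linear part is one coordinate.** Put $\ell_j=g\cdot\xi_j$. Since $|g_z|\le1/p$ and $N^4n^{-1/10}\to0$, Lemma C.1(a) with $w=0$ gives, uniformly in $a$,
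$$\operatorname{avg}_j\ell_j^2=|g|^2+o(1),\qquad\operatorname{avg}_j\ell_j^3=\tau\sum_zg_z^3+o(1),\qquad\operatorname{avg}_j\ell_j^4\le(3+p^{-1})|g|^4+o(1).$$
Also $\operatorname{avg}_jx_j\ell_j=|g|^2$. Hence
$$G:=\operatorname{avg}_j(x_j-\ell_j)^2=1+\tau\bar x-|g|^2+o(1).$$
As $G\ge0$, we always have $|g|^2\le2/p$. By (6), $\mathbb EG\approx0$, and so $\mathbb E\big||g|^2-1\big|\approx0$.

Factor $x_j^3-\ell_j^3$ and apply Cauchy–Schwarz with the fourth-moment bound. This gives $|\operatorname{avg}_j(x_j^3-\ell_j^3)|\le p^{-O(1)}\sqrt G$. Since $\operatorname{avg}_jx_j^3=\tau+(1+\tau^2)\bar x$ and $\tau\ge1$, it follows that $\mathbb E\sum_zg_z^3\approx1$.

Let $Z$ be the first index maximizing $g_z$. Then
$$\sum_zg_z^3\le g_Z|g|^2\le g_Z+p^{-1}\big||g|^2-1\big|.$$
The squared distance from $g$ to the $Z$-th unit vector is $|g|^2+1-2g_Z$, so its expectation is $\approx0$. Together with (6), this yields
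$$\mathbb E(F(v)-v_Z)^2\approx0\quad\text{for }v\sim\mathsf m\text{ independent of }a.\tag{7}$$

**Step 3: $Z$ is nearly uniform.** For a set $Y$ of scenarios, let $v'$ agree with $v$ on $Y$ and be resampled elsewhere. By (7), Cauchy–Schwarz and (5),
$$\Pr[Z\in Y]=\mathbb E[v_Zv'_Z]\approx\mathbb E[F(v)F(v')]\approx\mathbb E\langle v,v'\rangle=|Y|/N.$$

**Step 4: from a random point to every point.** Fix any $w\in\Omega$. Independently of $a$, choose an agent $J$ with probability proportional to $K_w(\xi_J)$. Given $J$, draw $v\in\Omega$ with density $K_v(\xi_J-\rho w)$ relative to $\mathsf m$. Then $\mathbb E[v\mid J]=\rho(\xi_J-\rho w)$.

By Lemma C.1(a,b), the marginal density of $v$ is at most 2, so the estimate (7) holds for this $v$ too. Using (7), then (5), and then Step 3,
$$\begin{aligned}
\rho\,\mathbb E[x_J(\xi_{JZ}-\rho w_Z)]&=\mathbb E[x_Jv_Z]\approx\mathbb E[x_JF(v)]\approx\mathbb E\langle\xi_J,v\rangle\\
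&=\rho\,\mathbb E\langle\xi_J,\xi_J-\rho w\rangle\approx\rho\,\mathbb E[\xi_{JZ}(\xi_{JZ}-\rho w_Z)].
\end{aligned}$$
Thus $\mathbb E[(\xi_{JZ}-x_J)(\xi_{JZ}-\rho w_Z)]\approx0$.

Whenever $x_J\ne\xi_{JZ}$, both factors have the sign of $\xi_{JZ}$, and the second has magnitude at least $\sqrt p/2$. Therefore $\mathbb E|x_J-\xi_{JZ}|\approx0$. By (4) and the definition of $F$,
$$\mathbb E|F(w)-w_Z|\approx0\quad\text{for every }w\in\Omega.\tag{8}$$

**Step 5: every agent follows $Z$.** Expanding the square and using (5) gives $\mathbb E(x_i-F(\xi_i))^2\approx0$. Applying (8) at $w=\xi_i$ gives $\mathbb E|x_i-\xi_{iZ}|\approx0$. Finally, $|x_i-\xi_{iZ}|\ge1$ whenever $a_i\ne y_{iZ}$. ∎

**Proof of Theorem 4.5.** Let $C_1=C_0(C_0+3)$ and $p=\varepsilon^{1/C_1}$. Then $\delta=p^3$ and $\varepsilon\le p^{10}$. Suppose a policy $\nu$ on an ADG of in-degree at most $k$ $\varepsilon$-imitates $\mu$. Let $I$ be its first $t$ agents in a topological order, and draw $a\sim\nu$.

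By Lemma C.1(c), for every agent $i$,
$$\mathbb E\Big(\sum_{j\in N_d(i)}(a_j-p)\Big)^2\le k+k^2(2\sqrt\kappa+\varepsilon).$$
At a heavy configuration the inner sum exceeds $pk$. So for large $n$, agent $i$ sees a heavy configuration with probability at most $p^{-2}(k^{-1}+2\sqrt\kappa+\varepsilon)\le p^3$.

Call $a$ *good* if $a_I\in\mathcal B(y_{IZ})$ and at most $p^2t$ agents of $I$ see heavy configurations. By Lemma C.2 and Markov's inequality, $a$ is good with probability at least $1-2p$. Let
$$Y=\{z:\Pr[a\text{ is good},\,Z=z]\ge1/(4N)\}.$$
Then $\Pr[Z\in Y]\ge3/4-2p$. Since $Z$ is within $p^3$ of uniform, $|Y|\ge N/2$.

All parents of agents in $I$ lie in $I$. Turn their policies into a coarse policy $\sigma$ as follows. Use fair coins at heavy configurations. Elsewhere replace each probability $u$ of playing 1 by $(\lfloor tu\rfloor+1)/(t+1)$. The first change keeps at least half of each action's probability, and the second keeps at least a fraction $t/(t+1)$. Hence
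$$\sigma(a_I)\ge e^{-1-p^2t}\,\nu(a_I)\quad\text{for every good }a.$$
Since $4e<12$, every $z\in Y$ satisfies (3). This contradicts Lemma C.1(d).

The in-degree is therefore at least $k+1>p^{-1/2}\ln N\ge\varepsilon^{-1/(2C_1)}\ln\ln n$. ∎

## D Proof of Convergence

Index the agents in topological order. For a state $s$ and a vector of deviations $u\in\mathbb Z_q^n$, define a joint action $x(u)$ recursively by
$$x_j(u)=\pi_j(s,x_{N_d(j)}(u))+u_j.$$
Order the vectors $u$ lexicographically, with $0$ the smallest symbol. Let $\Psi_s$ be the list $(Q(s,x(u)))_u$ in that order.

We claim that, for fixed $Q$, changing an entry $\pi_i(s,y)$ strictly increases $\Psi_s$ lexicographically. The maximization for one entry of $\pi_i$ does not involve its other entries, so we may treat changes one at a time.

The entry affects $x(u)$ only for $u$ in $\mathcal U=\{u:x_{N_d(i)}(u)=y\}$, and this set does not depend on $\pi_i$. Membership in $\mathcal U$ prescribes $u_j$ in terms of $u_1,\dots,u_{j-1}$ when $j\in N_d(i)$, and leaves every other coordinate free. The least element $u^*$ of $\mathcal U$ therefore vanishes outside $N_d(i)$.

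In $x(u^*)$, the parents of $i$ play $y$ and all other agents follow their policies. So $Q(s,x(u^*))$ is exactly the quantity that the update strictly improves. Earlier entries of $\Psi_s$ are unchanged, which proves the claim.

The first entry of $\Psi_s$ is $Q(s,\pi(s))$, and by the claim it never decreases during an iteration. Consecutive policies $\pi,\pi'$ thus satisfy $T_{\pi'}V^\pi\ge V^\pi$, and monotonicity gives $V^{\pi'}\ge V^\pi$. There are finitely many deterministic policies, so $V^\pi$ and $Q^\pi$ are eventually constant.

From then on, every change strictly increases one list $\Psi_s$ and leaves the others fixed. Only finitely many changes are possible, and the final policy is $G_d$-locally optimal. This proves Theorem 5.1. ∎
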